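\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Linear Minimization from\\ Approximate Projections of Bounded Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu showed that one projection with additive error $K$, taken at a point of large norm $\lambda$, minimizes a unit linear function over a compact convex subset of the ball of radius $r$ in $\RR^d$ with error $\mathcal{O}((K+r^2)/\lambda)$. We determine how far this can be improved by adaptive, randomized use of many such projections at points of norm at most $\lambda$, where $\lambda\ge2r$. Let $\Phi=r\sqrt{2K}$ if $2K\le r^2$, and $\Phi=K+r^2/2$ otherwise. For accuracy $\eps\le r/2$, the critical scale is $\Phi/\eps$, up to an additive $r$. Above it, $\mathcal{O}(1+r/\sqrt{\lambda\eps})$ calls suffice, and this is optimal in high dimension. Below it, every algorithm needs exponentially many calls in $d$. For $4K\le\lambda\eps\le\Phi/3$ the number of calls is $\exp(\Theta(dK/(\lambda\eps)))$, up to factors polynomial in $d$ and $r^2/K$. For $\lambda\eps<K$ no finite number of calls suffices.
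\end{abstract}

\section{Introduction}\label{sec:intro}
Frank-Wolfe methods access the feasible set through a linear minimization oracle (LMO), and they tolerate additive errors in that oracle \cite{FG,Jaggi}. They are attractive because linear minimization is cheaper than projection on many standard sets \cite{CP}.

Woodstock \cite{Woodstock} gave a comparison valid for every compact convex set: the projection of $-\lambda x$ nearly minimizes $\ip{\cdot}{x}$ when $\lambda$ is large. Hu \cite[Theorem~12]{Hu} allowed an additive error $K$ in the projection problem, and concluded that coarse projections already yield accurate linear minimization. In that reduction the accuracy comes from the scale $\lambda$. Indeed, an error $K$ in the squared distance from a point at distance $\lambda$ determines the distance itself to within $\mathcal{O}(K/\lambda)$. We ask how large the scale has to be when the reduction may use many projections.

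Let $\|\cdot\|$ be the Euclidean norm on $\RR^d$ and $B_r$ the closed ball of radius $r$ about the origin. Throughout,
\[
d\ge3,\qquad r>0,\qquad \lambda\ge 2r,\qquad K\ge0,\qquad \eps>0,
\]
and $x$ is a unit vector. We write $y_\perp$ for the component of $y$ orthogonal to $x$. For a nonempty compact convex set $C\subset B_r$ we consider
\[
\min_{c\in C}\ \ip{c}{x},
\]
and call $p\in C$ an \emph{$\eps$-LMO point} if its value is within $\eps$ of the minimum. Following \cite{Hu}, $p\in C$ is a \emph{$K$-approximate projection} of $y$ onto $C$ if
\begin{equation}\label{eq:oracle}
\tfrac12\|p-y\|^2\le\tfrac12\|c-y\|^2+K\qquad\forall\,c\in C .
\end{equation}
A \emph{$(K,\lambda)$-oracle} for $C$ is a Borel map $P:B_\lambda\to C$ such that $P(y)$ is always a $K$-approximate projection of $y$.

An algorithm knows $d,r,\lambda,K,\eps,x$ and sees $C$ only through $P$. It may be adaptive and randomized, with arbitrary measurable computations between calls. Let $N(\eps)\le\infty$ be the least $N$ for which some algorithm making at most $N$ calls returns an $\eps$-LMO point with probability at least $2/3$, for every $C$ and $P$. Our bounds involve
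\begin{equation}\label{eq:Phi}
\tau_\pm:=(\lambda\pm r)\eps,\qquad
\Phi_r:=\inf_{0<\theta\le1}\Big(\frac K\theta+\frac{\theta r^2}{2}\Big)
=\begin{cases} r\sqrt{2K}, & 2K\le r^2,\\ K+r^2/2, & 2K\ge r^2,\end{cases}
\end{equation}
and we abbreviate $\Phi=\Phi_r$. In this notation, Hu's theorem gives $N(\eps)=1$ when $\lambda\eps\ge K+4r^2$.

An approximate projection of $w-\mu x$ is an inexact proximal step from $w$. Analyses of inexact proximal methods \cite{Guler,SLB,BTB} therefore give upper bounds. In particular, for $K\le r^2$, early stopping in the bounds of Schmidt, Le Roux and Bach \cite{SLB} gives an error of order $r\sqrt K/\lambda$. These analyses concern particular methods and do not say whether the square root is unavoidable. Garber \cite{Garber} proves polynomial lower bounds for a different relaxation, in which the answer competes only with the optimal solutions.

The closest lower bounds we know are for convex minimization with adversarial errors in function values, by Singer and Vondr\'ak \cite{SV} and by Li and Risteski \cite{LR}. The latter identify, up to logarithmic factors, the error level at which polynomially many evaluations of a Lipschitz convex function cease to suffice. We borrow from this work the idea of hiding a random direction behind a symmetric instance. Our oracle must return a feasible point that is nearly closest to the query, and we want the exact constant in the threshold, so the construction is different.

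We prove the following.
\begin{enumerate}[(i)]
\item \textbf{Few calls above the threshold.} If $\tau_-\ge\Phi$, then $N(\eps)\le\max\{1,4r/\sqrt{\tau_-}\}$ (Theorem~\ref{thm:acc}). In high dimension this order is optimal, even for exact projections (Theorem~\ref{thm:exact}).
\item \textbf{Exponentially many calls below it.} Our main result (Theorem~\ref{thm:main}) is that for $\eps\le r/2$ and $K<\tau_+<\Phi$,
\[
N(\eps)\ \ge\ \frac13\left(1-\frac{K}{\tau_+}\Big(\frac{\Phi-\tau_+}{\Phi-K}\Big)^{2}\right)^{-(d-2)/2}.
\]
\item \textbf{The order of the exponent.} If $\tau_->K$, then $N(\eps)$ is at most $(1-K/\tau_-)^{-d}$ times a polynomial in $d$ and $r^2/\tau_-$ (Theorem~\ref{thm:walk}). Hence, for $0<2K\le r^2$ and any budget $M$ exceeding a fixed polynomial in $d$ and $r^2/K$, the best accuracy attainable with $M$ calls is
\[
\Theta\Big(\frac1\lambda\min\Big\{r\sqrt K,\ K\Big(1+\frac d{\ln M}\Big)\Big\}\Big),
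\]
with absolute constants (Corollary~\ref{cor:budget}).
\end{enumerate}

\section{Linear Minimization above the Threshold}\label{sec:above}

Set $\mu:=\lambda-r$ and let $v$ minimize $\ip{\cdot}{x}$ over $C$. For $w\in B_r$ the point $w-\mu x$ lies in $B_\lambda$. Expanding \eqref{eq:oracle} shows that $p=P(w-\mu x)$ satisfies
\begin{equation}\label{eq:prox}
\mu\ip px+\tfrac12\|p-w\|^2\le\mu\ip cx+\tfrac12\|c-w\|^2+K\qquad\forall\,c\in C .
\end{equation}
Algorithm~\ref{alg:acc} is a variant of G\"uler's accelerated proximal point method \cite{Guler}. The orders of magnitude in its guarantee agree with those obtainable from \cite{SLB}. Its weights are chosen to reach exactly $\Phi$, which is needed to show that the lower bound of Section~\ref{sec:below} is sharp.

\begin{algorithm}[H]
\caption{Accelerated linear minimization with a $(K,\lambda)$-oracle}\label{alg:acc}
\begin{algorithmic}[1]
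\State \textbf{Input:} $\theta\in(0,1]$. Set $p_0=z_0=0$ and $\alpha_0=1$.
\For{$k=0,1,2,\ldots$}
\State Set $w_k=(1-\alpha_k)p_k+\alpha_kz_k$ and query $p_{k+1}=P(w_k-\mu x)$.
\State Set $z_{k+1}=\proj_{B_r}\big(z_k+(p_{k+1}-w_k)/\alpha_k\big)$.
\State If $\alpha_k=\theta$, return the point among $p_1,\dots,p_{k+1}$ that minimizes $\ip{\cdot}{x}$.
\State Set $\alpha_{k+1}=\max\{\theta,\ (2\alpha_k-\theta)/(2+\alpha_k)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

All $w_k$ lie in $B_r$, and the $\alpha_k$ decrease within $[\theta,1]$. Define
\[
F:=\frac K\theta+\frac{\theta r^2}2,\qquad e_k:=\mu\ip{p_k-v}{x}-F,\qquad \Delta_k:=\tfrac12\big(r^2-\|z_k-v\|^2\big).
\]

\begin{lem}[One-step inequality]\label{lem:step}
The iterates of Algorithm~\ref{alg:acc} satisfy
\[
e_{k+1}\le(1-\alpha_k)e_k-\alpha_k^2\Delta_k+\alpha_k(\alpha_k-\theta)\Delta_{k+1}.
\]
\end{lem}
\begin{proof}
Write $\alpha=\alpha_k$, $w=w_k$, $p=p_{k+1}$ and $t=\theta/\alpha\in(0,1]$. The point $c=(1-\alpha)p_k+\alpha v$ lies in $C$; for $k=0$ it equals $v$. Apply \eqref{eq:prox} with the comparison point $(1-t)p+tc$, and use
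\[
\|(1-t)p+tc-w\|^2=(1-t)\|p-w\|^2+t\|c-w\|^2-t(1-t)\|c-p\|^2 .
\]
After dividing by $t$ and dropping the term $-\frac12\|p-w\|^2$, we get
\[
\mu\ip{p-c}{x}\le\tfrac12\|c-w\|^2-\tfrac{1-t}2\|c-p\|^2+K/t .
\]
The left side equals $e_{k+1}-(1-\alpha)e_k+\alpha F$. We have $c-w=\alpha(v-z_k)$. Also $\|c-p\|\ge\alpha\|v-z_{k+1}\|$, because $v\in B_r$ and $\proj_{B_r}$ is nonexpansive. So the right side is at most
\[
\alpha^2\Big(\frac{r^2}2-\Delta_k\Big)-\alpha(\alpha-\theta)\Big(\frac{r^2}2-\Delta_{k+1}\Big)+\frac{\alpha K}\theta
=\alpha F-\alpha^2\Delta_k+\alpha(\alpha-\theta)\Delta_{k+1}.\qedhere
\]
\end{proof}

\begin{theorem}[Reaching the threshold]\label{thm:acc}
Algorithm~\ref{alg:acc} stops after at most $4/\sqrt\theta$ calls and returns $p\in C$ with
\[
\ip px-\min_{c\in C}\ip cx\ \le\ \frac1{\lambda-r}\Big(\frac K\theta+\frac{\theta r^2}2\Big).
\]
Consequently, if $\tau_-\ge\Phi$, then $N(\eps)\le\max\{1,\,4r/\sqrt{\tau_-}\}$.
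\end{theorem}

The number of calls has the right order. The proof transfers to sets the construction of Nemirovski \cite{Nem}, with the scaling that Guzm\'an and Nemirovski \cite{GN} use for smooth functions.

\begin{theorem}[Optimal number of calls]\label{thm:exact}
Suppose $m:=\lfloor r/(12\sqrt{\lambda\eps})\rfloor\ge1$ and $d\ge2\cdot10^4\,m^4\ln(2m)$. Then $N(\eps)\ge m$ for every $K\ge0$.
\end{theorem}

These theorems are proved in Appendices A and B.

\section{An Exponential Lower Bound below the Threshold}\label{sec:below}

We start with the accuracies that cannot be reached at all.

\begin{eg}[No reduction below $K/\lambda$]\label{ex:floor}
Let $\eps<s:=\min\{r,K/\lambda\}$. For $y\in B_\lambda$ and $c$ in the segment $[0,-sx]$ we have $\frac12\|y\|^2-\frac12\|c-y\|^2\le\ip cy\le K$. Thus $P\equiv0$ is a $(K,\lambda)$-oracle both for $\{0\}$ and for $[0,-sx]$. The two sets have no common $\eps$-LMO point, so $N(\eps)=\infty$.
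\end{eg}

When $K\ll r^2$, this leaves the wide range between $K/\lambda$ and $r\sqrt{2K}/\lambda$. Our hard set for this range is the convex hull of a small paraboloid cap and one distant vertex lying slightly below it. The oracle will answer as if the vertex were absent. The following inequality dictates the width and the height of the cap.

\begin{lem}[Choice of parameters]\label{lem:scalar}
Let $\rho>0$ and $0<K<\tau<\Phi_\rho$. Put
\[
\omega=\frac{\tau-K}{\Phi_\rho-K},\qquad \eta=(1-\omega)\sqrt{\frac K\tau},\qquad b=\frac{1-\omega}{1+\omega}\,(\tau-K).
\]
Then for all $\alpha\in[0,1]$,
\begin{equation}\label{eq:scalar}
\alpha(\tau+b)\le K+\frac{\alpha^2(1-\eta^2)}{(1-\alpha)\eta^2/b+2/\rho^2}.
\end{equation}
\end{lem}
\begin{proof}
We may assume $\alpha>0$. Note that $\omega\in(0,1)$, and set
\[
\kappa=\frac{1-\omega}{1+\omega},\qquad \xi=\frac{1-\alpha}\alpha,\qquad A=\frac{2(\tau-K)}{1+\omega},\qquad g=\tau+b-\frac K\alpha=A-K\xi .
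\]
Inequality \eqref{eq:scalar} is equivalent to
\begin{equation}\label{eq:two}
\frac{g\xi\eta^2}{b}+\frac{2g}{\alpha\rho^2}\le1-\eta^2 .
\end{equation}
Since $g\xi=(A-K\xi)\xi\le A^2/(4K)$, the first term is at most $A^2\eta^2/(4Kb)=\kappa(1-K/\tau)$. For the second term, take $\theta=\alpha$ in the definition of $\Phi_\rho$:
\[
\frac{\alpha\rho^2}2\ge\Phi_\rho-\frac K\alpha=\frac{\tau-K}\omega-K\xi .
\]
Multiplying by $1-\kappa=2\omega/(1+\omega)$ gives $(1-\kappa)\alpha\rho^2/2\ge A-(1-\kappa)K\xi\ge g$. So the second term is at most $1-\kappa$. The left side of \eqref{eq:two} is therefore at most $1-\kappa K/\tau$. This is at most $1-\eta^2$ because $\kappa\ge(1-\omega)^2$.
\end{proof}

Write $(a,t)$ for the point $a+tx$, where $a\perp x$. Fix a depth $s\in(0,r)$ and put
\begin{equation}\label{eq:param}
\Lambda=\lambda+s,\qquad \tau=\Lambda s,\qquad \rho=\sqrt{r^2-s^2}.
\end{equation}
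Assume $0<K<\tau<\Phi_\rho$, and take $\eta$ and $b$ from Lemma~\ref{lem:scalar}. For a unit vector $u\perp x$ define
\[
h(a)=\frac{b\|a\|^2}{\eta^2\rho^2},\qquad
C_0=\{(a,t):\ h(a)\le\Lambda t\le b\},\qquad
C_u=\conv\big(C_0\cup\{(\rho u,-s)\}\big).
\]
Points of $C_0$ satisfy $\|a\|\le\eta\rho\le\rho$ and $0\le t\le b/\Lambda\le s$, so $C_0\subset C_u\subset B_r$. The minimum of $\ip\cdot x$ is $0$ on $C_0$ and $-s$ on $C_u$.

\begin{lem}[The vertex is hidden]\label{lem:hidden}
If $y\in B_\lambda$ and $|\ip uy|\le\eta\|y_\perp\|$, then $\proj_{C_0}(y)$ is a $K$-approximate projection of $y$ onto $C_u$.
\end{lem}
\begin{proof}
Let $e=y_\perp/\|y_\perp\|$. If $y_\perp=0$, let $e$ be any unit vector orthogonal to $x$ and $u$. For $a\perp x$ write $a=a_1e+a'$ with $a'\perp e$. Then $|u_1|\le\eta$ and $\|u'\|^2\ge1-\eta^2$.

Take any point of $C_u$, say
\[
c=(a,t)=\alpha(\rho u,-s)+(1-\alpha)(q,t_q),\qquad \alpha\in[0,1],\quad (q,t_q)\in C_0 .
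\]
It suffices to find $p\in C_0$ with $\frac12\|p-y\|^2\le\frac12\|c-y\|^2+K$. We move $c$ into the plane spanned by $e$ and $x$, and then raise it into the cap:
\[
p=(a_1e,\bar t\,),\qquad \bar t=\max\{t,\ h(a_1e)/\Lambda\}.
\]
Since $|a_1|\le\eta\rho$ and $t\le b/\Lambda$, we have $p\in C_0$.

We first bound $\bar t-t$. Convexity of $h$ and the definition of $C_0$ give
\[
h(a_1e)\le\alpha b+(1-\alpha)h(q_1e),\qquad
\Lambda t\ge-\alpha\tau+(1-\alpha)\big(h(q_1e)+h(q')\big).
\]
Hence
\begin{equation}\label{eq:lift}
h(a_1e)-\Lambda t\le\alpha(\tau+b)-(1-\alpha)h(q').
\end{equation}
Next, $\alpha\rho u'=a'-(1-\alpha)q'$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\begin{aligned}
\alpha^2\rho^2(1-\eta^2)&\le\big((1-\alpha)\|q'\|+\|a'\|\big)^2\\
&\le\Big((1-\alpha)h(q')+\frac{\|a'\|^2}2\Big)\Big(\frac{(1-\alpha)\eta^2\rho^2}b+2\Big).
\end{aligned}
\end{equation}
By \eqref{eq:scalar} and \eqref{eq:cs}, $\alpha(\tau+b)\le K+(1-\alpha)h(q')+\frac12\|a'\|^2$. With \eqref{eq:lift}, this yields
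\[
0\le\Lambda(\bar t-t)\le K+\tfrac12\|a'\|^2 .
\]
Finally, $t\le\bar t\le s$ and $\ip yx\ge-\lambda$, so
\[
\tfrac12\|p-y\|^2-\tfrac12\|c-y\|^2
=(\bar t-t)\Big(\frac{\bar t+t}2-\ip yx\Big)-\frac{\|a'\|^2}2
\le\Lambda(\bar t-t)-\frac{\|a'\|^2}2\le K.\qedhere
\]
\end{proof}

A query can therefore detect the vertex only if it is well correlated with $u$. We use a standard estimate for this event.

\begin{lem}[Spherical caps]\label{lem:cap}
Let $u$ be uniform on the unit sphere of $\RR^n$, where $n\ge2$. For $a\in\RR^n$ and $\eta\in(0,1)$,
\[
\Pr\big[\,|\ip ua|>\eta\|a\|\,\big]\le(1-\eta^2)^{(n-1)/2}.
\]
\end{lem}
\begin{proof}
Let $\phi=\arccos\eta$. For $a\ne0$ the probability is $\int_0^\phi\sin^{n-2}t\,dt\big/\int_0^{\pi/2}\sin^{n-2}t\,dt$. Substitute $\sin t=\sin\phi\sin\psi$ in the numerator. Since $\cos\psi\le\cos t$, we have $dt\le\sin\phi\,d\psi$, so the ratio is at most $\sin^{n-1}\phi$.
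\end{proof}

\begin{theorem}[Exponential lower bound]\label{thm:main}
Let $\eps\le r/2$ and $K<\tau_+<\Phi$. Then
\[
N(\eps)\ \ge\ \frac13\left(1-\frac{K}{\tau_+}\Big(\frac{\Phi-\tau_+}{\Phi-K}\Big)^{2}\right)^{-(d-2)/2}.
\]
In particular, if $K<\tau_+\le\Phi/2$, then $N(\eps)\ge\frac13\exp\big(K(d-2)/(8\tau_+)\big)$.
\end{theorem}

The proof is completed in Appendix C.

\begin{rem}[Queries of arbitrary norm]\label{rem:far}
Theorem~\ref{thm:main} does not depend on refusing distant queries. It still holds if every $y\in\RR^d$ may be queried and the permitted error is $K\max\{1,\|y\|^2/\lambda^2\}$, a combination of an absolute and a relative tolerance.

Only Lemma~\ref{lem:hidden} needs to be checked. Let $\|y\|=m\lambda$ with $m\ge1$. Apply \eqref{eq:scalar} at $\alpha/m$, multiply by $m$, and use $m-\alpha\ge1-\alpha$:
\[
\alpha(\tau+b)\le mK+\frac{\alpha^2(1-\eta^2)}{(1-\alpha)\eta^2/b+2m/\rho^2}.
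\]
Inequality \eqref{eq:cs} remains true with $\|a'\|^2/2$ replaced by $\|a'\|^2/(2m)$ and the summand $2$ by $2m$. Thus $\Lambda(\bar t-t)\le mK+\|a'\|^2/(2m)$. The difference in the last display of the proof is then at most $m\Lambda(\bar t-t)-\|a'\|^2/2\le m^2K$.
\end{rem}

\paragraph{Discussion.}
Fix $K>0$, $r$ and $\eps\le r/2$, and consider scales $\lambda\ge2r$. By Theorem~\ref{thm:acc}, a number of calls independent of $d$ suffices when $\lambda\ge\Phi/\eps+r$. By Theorem~\ref{thm:main} and Example~\ref{ex:floor}, no number subexponential in $d$ suffices when $\lambda<\Phi/\eps-r$.

For coarse projections, meaning $2K\ge r^2$, the upper bound uses a single call, so the reduction of \cite{Hu} is optimal up to its constants. For fine projections, its term $r^2$ can be replaced by $r\sqrt{2K}$, and by nothing smaller at subexponential cost. For a linear objective the Frank-Wolfe gap equals the objective error. The lower bounds therefore also apply to making that gap small by any method that accesses the feasible set only through a $(K,\lambda)$-oracle.

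\section{An Upper Bound below the Threshold}\label{sec:walk}

We now show that every $\eps>K/(\lambda-r)$ is attainable, and that the exponent $dK/(\lambda\eps)$ has the right order. The method is a random walk for a nearly log-concave density, an idea due to Applegate and Kannan \cite{AK}. Belloni, Liang, Narayanan and Rakhlin \cite{BLNR} used such walks to minimize convex functions with value errors of order $1/d$ times the target accuracy. Here we allow any error below the target and track the base of the exponential.

For $w\in B_r$ define
\[
U(w)=\min_{c\in C}\big\{\mu\ip{c-v}x+\tfrac12\|c-w\|^2\big\},\qquad
\tilde U(w)=\mu\ip{p-v}x+\tfrac12\|p-w\|^2,
\]
where $p=P(w-\mu x)$. Differences of values of $\tilde U$ can be computed without knowing $v$.

\begin{lem}[A nearly convex potential]\label{lem:U}
On $B_r$, the function $U$ is convex and $2r$-Lipschitz, with $0=U(v)\le U\le2r^2$ and $U\le\tilde U\le U+K$. If $U(w)\le\tau_--K$, then $P(w-\mu x)$ is an $\eps$-LMO point.
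\end{lem}
\begin{proof}
The minimand is jointly convex in $(c,w)$, nonnegative, and $2r$-Lipschitz in $w$. Taking $c=v$ gives $U(w)\le\frac12\|v-w\|^2$. The bounds on $\tilde U$ follow from $p\in C$ and \eqref{eq:prox}. Finally, $\mu\ip{p-v}x\le\tilde U(w)\le U(w)+K\le\mu\eps$ in the stated case.
\end{proof}

\begin{algorithm}[H]
\caption{Metropolis search with a $(K,\lambda)$-oracle}\label{alg:walk}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$. Set $\Gamma=1+r^2/\tau_-$, $\beta=d/\tau_-$ and $\delta=r/(2d\Gamma)$.
\State Draw $w_0$ uniformly from $B_r$ and query $P(w_0-\mu x)$.
\For{$k=0,\dots,T-1$}
\State Draw $w'$ uniformly from $w_k+B_\delta$. If $w'\notin B_r$, set $w_{k+1}=w_k$.
\State Otherwise query $P(w'-\mu x)$. Set $w_{k+1}=w'$ with probability $\frac12\min\{1,e^{\beta(\tilde U(w_k)-\tilde U(w'))}\}$, and $w_{k+1}=w_k$ with the remaining probability.
\EndFor
\State Return the oracle answer that minimizes $\ip\cdot x$.
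\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exponential upper bound]\label{thm:walk}
There is an absolute constant $c_1\ge1$ such that, whenever $\tau_->K$,
\[
N(\eps)\le c_1d^6\Big(1+\frac{r^2}{\tau_-}\Big)^3\Big(1-\frac K{\tau_-}\Big)^{-d}.
\]
\end{theorem}

The proof is in Appendix D. Unlike that of Theorem~\ref{thm:acc}, it uses the assumption that $P$ is a fixed map, whose answers do not depend on earlier queries.

\begin{cor}[Optimal accuracy for a given budget]\label{cor:budget}
Let $0<2K\le r^2$ and $M\ge c_1^2d^{12}(1+r^2/K)^6$. Then $\eps_M:=\inf\{\eps:N(\eps)\le M\}$ is within absolute constant factors of
\[
\frac1\lambda\min\Big\{r\sqrt K,\ K\Big(1+\frac d{\ln M}\Big)\Big\}.
\]
\end{cor}
\begin{proof}
Both $\lambda-r$ and $\lambda+r$ lie in $[\lambda/2,3\lambda/2]$. For $\tau_-=r\sqrt{2K}$, Theorem~\ref{thm:acc} uses at most $4(r^2/K)^{1/4}\le M$ calls. For $\tau_-=K\max\{2,4d/\ln M\}$ we have $(1-K/\tau_-)^{-d}\le e^{2dK/\tau_-}\le\sqrt M$, so Theorem~\ref{thm:walk} uses at most $M$ calls. This proves the upper bound.

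Example~\ref{ex:floor} gives $\eps_M\ge K/\lambda$. Now choose $\eps$ so that
\[
\tau_+=\min\Big\{\frac\Phi2,\ \frac{K(d-2)}{9\ln(3M)}\Big\}.
\]
Then $\eps\le r/6$. If $\tau_+>K$, Theorem~\ref{thm:main} gives $N(\eps)\ge\frac13(3M)^{9/8}>M$. So in either case $\eps_M\ge\max\{K,\tau_+\}/(\lambda+r)$, which proves the lower bound.
\end{proof}

\paragraph{Discussion.}
Suppose $4K\le\lambda\eps\le\Phi/3$. This forces $2K\le r^2$ and $\eps\le r/6$, and Theorems~\ref{thm:main} and~\ref{thm:walk} give
\[
\frac13\exp\Big(\frac{(d-2)K}{12\lambda\eps}\Big)\le N(\eps)\le c_1d^6\Big(1+\frac{r^2}K\Big)^3\exp\Big(\frac{4dK}{\lambda\eps}\Big).
\]
The constants are closer in the limit. Fix $k=K/(\lambda\eps)\in(0,1)$, and let $r/\lambda$ and $K/r^2$ tend to zero. The bases of the lower and upper exponentials in $d$ then tend to $(1-k)^{-1/2}$ and $(1-k)^{-1}$, respectively.

\section{Conclusion}
For $\lambda\ge2r$ and $\eps\le r/2$, obtaining an $\eps$-LMO point from subexponentially many $K$-approximate projections requires queries at scale $\Phi/\eps$, and this scale suffices, both up to an additive $r$. Exponentially many projections lower the required scale to $K/\eps$, again up to an additive $r$, and no further. We have not determined the exact exponential growth rate of $N(\eps)$. Our bounds on it differ by a factor of two in the limit described above, and by more when $\lambda\eps$ is close to $\Phi$.

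\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:acc}}

We first count the calls. If $\theta=1$ there is one, so assume $\theta<1$. Put $\psi_k=\arctan(\alpha_k/\sqrt\theta)$ and $\varphi=\arctan(\sqrt\theta/2)$. Since
\[
\sqrt\theta\,\tan(\psi_k-\varphi)=\frac{2\alpha_k-\theta}{2+\alpha_k},
\]
we have $\psi_k=\psi_0-k\varphi$ for every $k$ with $\alpha_k>\theta$. For such $k$,
\[
\psi_k>\arctan\sqrt\theta\ge\varphi,\qquad \psi_0=\pi/2-\arctan\sqrt\theta\le\pi/2-\varphi,
\]
so $(k+2)\varphi<\pi/2$. Thus the algorithm stops, say after $N$ calls, and the last such index is $k=N-2$. Concavity of $\arctan$ gives $\varphi\ge\sqrt\theta\arctan\frac12$. Hence $N<\pi/(2\varphi)<4/\sqrt\theta$.

For the error bound, set $b_k=\alpha_k(\alpha_k-\theta)\ge0$. For $1\le k\le N-1$, the AM--GM inequality and the update of $\alpha_k$ give
\begin{equation}\label{eq:weights}
\sqrt{(1-\alpha_k)b_{k-1}}\le\frac{\alpha_{k-1}(1-\alpha_k)+(\alpha_{k-1}-\theta)}2\le\alpha_k .
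\end{equation}
Suppose, for a contradiction, that $e_1,\dots,e_N$ are all positive. We show by induction that $e_{k+1}\le b_k\Delta_{k+1}$ for $0\le k\le N-1$.

For $k=0$ this follows from Lemma~\ref{lem:step}, because $\alpha_0=1$ and $\Delta_0\ge0$. If $0<e_k\le b_{k-1}\Delta_k$, then $\Delta_k>0$, and \eqref{eq:weights} gives $(1-\alpha_k)e_k\le\alpha_k^2\Delta_k$. Lemma~\ref{lem:step} completes the induction step. But $b_{N-1}=0$, so $e_N\le0$, a contradiction. Some $e_k$ with $1\le k\le N$ is therefore nonpositive, which is the error bound.

Finally, let $\tau_-\ge\Phi$. If $\tau_-\ge r^2$, take $\theta=1$; then $F=K+r^2/2\le\max\{r^2,\Phi\}\le\tau_-$. Otherwise take $\theta=\tau_-/r^2$. Since $\tau_-\ge\Phi\ge r\sqrt{2K}$, we get $F=Kr^2/\tau_-+\tau_-/2\le\tau_-$. \qed

\section*{Appendix B. Proof of Theorem~\ref{thm:exact}}

Choose mutually orthogonal subspaces $V_1,\dots,V_m$ of $x^\perp$, each of dimension $n=\lfloor(d-1)/m\rfloor$. Draw $u_i$ independently and uniformly from the unit sphere of $V_i$. Set
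\[
\gamma=\frac r{8m^{3/2}},\qquad a=\frac\gamma{4\lambda},\qquad \zeta=\frac\gamma{8r},
\]
and for $1\le k\le m$ let
\[
D_k=\big\{c\in B_r:\ \ip cx\ge a\big(\ip c{u_i}-i\gamma\big)\ \text{ for } 1\le i\le k\big\}.
\]
The hard set is $C=D_m$, and the oracle is the exact projection.

We claim that for $y\in B_\lambda$,
\begin{equation}\label{eq:chain}
|\ip y{u_j}|\le\zeta\|y_\perp\|\ \text{ for all } j\ge k\quad\Longrightarrow\quad\proj_C(y)=\proj_{D_k}(y).
\end{equation}
Let $p=\proj_{D_k}(y)$. The origin is strictly feasible for $D_k$, so the KKT conditions give
\[
p=\sigma y+\sum_{i\le k}\nu_i(x-au_i),\qquad 0<\sigma\le1,\quad\nu_i\ge0 .
\]
The inner product with $x$ shows that $\sum_i\nu_i\le r+\lambda\le2\lambda$, so $a\sum_i\nu_i\le\gamma/2$. The components orthogonal to $x$ then give $\sigma\|y_\perp\|\le r+\gamma/2\le2r$. Hence $\sigma|\ip y{u_j}|\le\gamma/4$ for $j\ge k$. It follows that $\ip p{u_k}\ge-3\gamma/4$ and that $\ip p{u_j}\le\gamma/4$ for $j>k$. Therefore
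\[
\ip p{u_j}-j\gamma\le\ip p{u_k}-k\gamma\qquad(j>k).
\]
So $p\in C\subset D_k$, which proves \eqref{eq:chain}.

Consider an algorithm that makes exactly $m-1$ calls, adding dummy calls if necessary. In an auxiliary run, answer its $k$th query $y_k$ by $\proj_{D_k}(y_k)$, and call its output $y_m$. Then $y_k$ is independent of $u_k,\dots,u_m$. Since $\zeta^{-2}=4096m^3$, the assumption on $d$ gives $n-1\ge2\zeta^{-2}\ln(2m^2)$. By Lemma~\ref{lem:cap} in each $V_j$ and a union bound, with probability at least $1-m^2e^{-\zeta^2(n-1)/2}\ge1/2$,
\[
|\ip{y_k}{u_j}|\le\zeta\|(y_k)_\perp\|\qquad\text{for all }1\le k\le j\le m .
\]
On this event, by \eqref{eq:chain}, the auxiliary run is the true run on $C$. Its output is either infeasible or satisfies
\[
\ip{y_m}x\ge-a(\zeta r+m\gamma)>-\frac{ar}{4\sqrt m}.
\]
On the other hand, the point $-\frac r{2\sqrt m}\big(ax+\sum_iu_i\big)$ belongs to $C$ and has value $-ar/(2\sqrt m)$. A feasible output thus has error greater than
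\[
\frac{ar}{4\sqrt m}=\frac{r^2}{128\lambda m^2}>\eps .
\]
For some choice of $u_1,\dots,u_m$, the algorithm therefore fails with probability at least $1/2$. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:main}}

The hypothesis $\tau_+<\Phi$ implies $K>0$. Since $\eps\le r/2$, we have $(\lambda+\frac32\eps)\eps<\tau_+$. We can therefore choose $s\in(\eps,r)$ such that, in the notation of \eqref{eq:param},
\[
\tau+s^2/2\le\tau_+ .
\]
If $\tau\le K$, then $\eps<K/\lambda$, and $N(\eps)=\infty$ by Example~\ref{ex:floor}. So assume $\tau>K$. Definition \eqref{eq:Phi} gives $\Phi-s^2/2\le\Phi_\rho\le\Phi$, and hence $\Phi_\rho-\tau\ge\Phi-\tau_+>0$. The construction of Section~\ref{sec:below} applies, with
\begin{equation}\label{eq:eta}
\eta^2=\frac K\tau\Big(\frac{\Phi_\rho-\tau}{\Phi_\rho-K}\Big)^2\ge\frac K{\tau_+}\Big(\frac{\Phi-\tau_+}{\Phi-K}\Big)^2 .
\end{equation}
Equip $C_0$ with the oracle $P_0=\proj_{C_0}$, and $C_u$ with
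\[
P_u(y)=\begin{cases}\proj_{C_0}(y),&|\ip uy|\le\eta\|y_\perp\|,\\ \proj_{C_u}(y),&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:hidden}, $P_u$ is a $(K,\lambda)$-oracle for $C_u$.

Take an algorithm that makes at most $N$ calls and succeeds with probability at least $2/3$ on every instance. Draw $u$ uniformly from the unit sphere of $x^\perp$, independently of the algorithm's random seed. Run the algorithm with the same seed on $(C_0,P_0)$ and on $(C_u,P_u)$.

The first run does not depend on $u$. By Lemma~\ref{lem:cap} with $n=d-1$, the probability that one of its queries has $|\ip uy|>\eta\|y_\perp\|$ is at most $N(1-\eta^2)^{(d-2)/2}$. If no query does, the two runs coincide.

With probability at least $2/3$ the first run returns a point of $C_0$. Every such point has error at least $s>\eps$ on $C_u$. The second run fails with probability at most $1/3$, so
\[
\tfrac23-N(1-\eta^2)^{(d-2)/2}\le\tfrac13 .
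\]
Together with \eqref{eq:eta}, this is the first assertion. If $\tau_+\le\Phi/2$, then $\eta^2\ge K/(4\tau_+)$, and the second assertion follows from $1-\eta^2\le e^{-\eta^2}$. \qed

\section*{Appendix D. Proof of Theorem~\ref{thm:walk}}

We use two known results.
\begin{enumerate}[(a)]
\item \emph{Isoperimetry} \cite{LS}. Let $\pi$ be a log-concave probability measure on a convex body of diameter $D$. If measurable sets $S_1,S_2,S_3$ partition the body and $\operatorname{dist}(S_1,S_2)\ge\ell$, then $\pi(S_3)\ge(2\ell/D)\min\{\pi(S_1),\pi(S_2)\}$.
\item \emph{Cheeger's inequality} \cite{LaSo}. Let $Q$ be a Markov kernel that is reversible for a probability measure $\pi$. If $\int_SQ(w,S^c)\,d\pi(w)\ge\phi\min\{\pi(S),\pi(S^c)\}$ for all measurable $S$, then $\ip f{(I-Q)f}_{L^2(\pi)}\ge\frac{\phi^2}8\operatorname{Var}_\pi f$ for all $f\in L^2(\pi)$.
\end{enumerate}

Let $g=e^{-\beta U}$ and $\tilde g=e^{-\beta\tilde U}$ on $B_r$, and let $\pi$ and $\tilde\pi$ be the probability measures with densities proportional to them. Let $\tilde Q$ be the kernel of Algorithm~\ref{alg:walk}, and $Q$ the same kernel with $U$ in place of $\tilde U$. They are reversible for $\tilde\pi$ and $\pi$, respectively. Both are positive semidefinite, since they stay in place with probability at least $1/2$. Complements below are taken in $B_r$.

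\medskip\noindent\emph{Step 1: conductance of $Q$.}
Let $w,w'\in B_r$ with $\|w-w'\|\le\delta/(2d)$, and consider the half-ball
\[
H=\big\{(1-\delta^2/r^2)w+z:\ \|z\|\le(1-1/d)\delta,\ \ip zw\le0\big\}.
\]
Its points have squared norm at most $(1-\delta^2/r^2)r^2+\delta^2=r^2$. They lie within distance $\delta$ of both $w$ and $w'$, because $\delta^2/r\le\delta/(2d)$. Also $\vol H\ge\frac12(1-1/d)^d\vol B_\delta\ge\frac18\vol B_\delta$.

Since $U$ is $2r$-Lipschitz and $2r\beta\delta\le1$, both $Q(w,\cdot)$ and $Q(w',\cdot)$ dominate the measure with density $1/(2e\vol B_\delta)$ on $H$. So for every measurable $S$,
\[
Q(w,S^c)+Q(w',S)\ge\frac1{16e}>\frac1{50}.
\]
It follows that the sets
\[
S_1=\{w\in S:Q(w,S^c)<\tfrac1{100}\},\qquad S_2=\{w\in S^c:Q(w,S)<\tfrac1{100}\}
\]
are at distance at least $\delta/(2d)$. Let $S_3$ be the rest of $B_r$, and $\sigma=\delta/(2dr)=1/(4d^2\Gamma)\le1$. By (a),
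\[
\pi(S_3)\ge\sigma\big(\min\{\pi(S),\pi(S^c)\}-\pi(S_3)\big),
\]
so $\pi(S_3)\ge\frac\sigma2\min\{\pi(S),\pi(S^c)\}$. By reversibility,
\[
\int_SQ(w,S^c)\,d\pi=\frac12\Big(\int_SQ(w,S^c)\,d\pi+\int_{S^c}Q(w,S)\,d\pi\Big)\ge\frac{\pi(S_3)}{200}.
\]
Thus (b) applies with $\phi=1/(1600d^2\Gamma)$.

\medskip\noindent\emph{Step 2: mass of the target.}
Let $t_0=\tau_--K>0$, $A=\{U\le t_0\}$ and $V(t)=\vol\{U\le t\}$. Since $U$ is convex and $U(v)=0$, contracting toward $v$ shows that $V(t)\le(t/t_0)^dV(t_0)$ for $t\ge t_0$. Hence
\[
\int_{A^c}g\le\int_{t_0}^\infty\beta e^{-\beta t}V(t)\,dt\le\frac{d!\,V(t_0)}{(\beta t_0)^d},\qquad
\int_Ag\ge e^{-\beta t_0}V(t_0).
\]
Using $\beta\tau_-=d$, the bound $d!\le e\sqrt d\,(d/e)^d$, and $e^{\beta K}\le(1-K/\tau_-)^{-d}$, we obtain
\begin{equation}\label{eq:mass}
\frac{e^{\beta K}}{\pi(A)}\le e^{\beta K}+\frac{e^d\,d!}{(\beta t_0)^d}\le4\sqrt d\,\Big(1-\frac K{\tau_-}\Big)^{-d}.
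\end{equation}

\medskip\noindent\emph{Step 3: hitting the target.}
We compare the two chains by the perturbation argument of Holley and Stroock \cite{HS}. The unnormalized Dirichlet form of $Q$ is
\[
\mathcal E(f):=\int f\,(f-Qf)\,g=\frac1{4\vol B_\delta}\iint_{\|w-w'\|\le\delta}\big(f(w)-f(w')\big)^2\min\{g(w),g(w')\}\,dw\,dw' .
\]
The form $\tilde{\mathcal E}$ of $\tilde Q$ is the same expression with $\tilde g$. By Lemma~\ref{lem:U}, $e^{-\beta K}g\le\tilde g\le g$. If $f$ vanishes on $A$, the Cauchy--Schwarz inequality gives $\operatorname{Var}_\pi f\ge\pi(A)\int f^2d\pi$. For such $f$, Step 1 yields
\[
\tilde{\mathcal E}(f)\ge e^{-\beta K}\mathcal E(f)\ge\kappa\int f^2g\ge\kappa\int f^2\tilde g,\qquad\kappa:=\frac{\phi^2}8\,e^{-\beta K}\pi(A).
\]
The self-adjoint, positive semidefinite operator $\mathbf 1_{A^c}\tilde Q\,\mathbf 1_{A^c}$ on $L^2(\tilde\pi)$ therefore has norm at most $1-\kappa$. So the chain started from $\tilde\pi$ avoids $A$ at all times $0,\dots,T$ with probability at most $e^{-\kappa T}$.

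The uniform distribution on $B_r$ has density at most $e^{\beta(2r^2+K)}\le e^{2d\Gamma}$ with respect to $\tilde\pi$. With $T=\lceil(2d\Gamma+2)/\kappa\rceil$, Algorithm~\ref{alg:walk} thus visits $A$ with probability at least $1-e^{-2}>2/3$. In that case it returns an $\eps$-LMO point, by Lemma~\ref{lem:U}. By \eqref{eq:mass}, the number of calls is at most
\[
T+1=\mathcal O\Big(d^{11/2}\,\Gamma^3\,(1-K/\tau_-)^{-d}\Big),
\]
with an absolute implied constant. \qed

\end{document}
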